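# Identifiability of networks with transcendental load laws from a single tie-line

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Distributed algorithms for the Optimal Power Flow (OPF) problem exchange only tie-line quantities, so that operators need not disclose their networks. We ask what these quantities determine when loads depend on voltage, without assuming generic network data. For resistive networks with a common increasing load law that is rational in $e^x$ and vanishes at zero, we give a complete answer: two networks have the same characteristic at one node if and only if they coincide after nodes with identical voltages are merged. We then treat shunt-free AC regions with positive line resistances and reactances, operating on the high-voltage branch with no binding voltage or flow limits. If every bus carries power-law loads with two common, algebraically independent exponents below the constant-impedance value, one tie-line determines the network, loads and marginal costs within the class of regions in which no two buses have identical voltage curves.**

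## I. Introduction

Devane and Lestas [1] proposed a distributed OPF algorithm for regions connected over a tree. Its regularization uses local auxiliary variables, so that a region reports only a real power, a reactive power and a voltage magnitude at each tie-line. The purpose is to keep internal details from competitors. Whether this succeeds is an inverse problem: how much of a network is determined by its behavior at one node?

Published results use considerably more information. The attack in [2] infers one load when the other regional data are known. The inverse power flow problem [3] requires measurements at every bus with an injection, and [4] uses all leaves of a radial grid. Solutions of the discrete Calderón problem for circular planar networks [5], [6] and for trees [7] use many boundary nodes. Indeed, a linear network seen from one node is just one admittance. Nonlinearity helps in elliptic inverse problems [8], where the boundary data form an infinite-dimensional space, and it obstructs the exact reduction of three-terminal networks [9]. Closest in spirit are the identifiability theorems for sigmoidal neural networks [10], [11], which concern acyclic interconnections.

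In this paper we show that one node suffices for meshed networks of unknown size and topology, provided that the loads follow suitable transcendental laws. For resistive networks with laws such as $e^x-1$, $\sinh x$ and $\tanh x$, we classify all pairs with the same characteristic (Theorem 2). For AC regions with the generator costs of [1] and power-law loads, we prove uniqueness under the conditions stated in the abstract (Theorem 5). The excluded regions are described explicitly, and no further exceptional set of admittances, loads or costs is needed. This yields uniform Hölder stability on compact families, and an extension to a dense set of rational exponents for regions of bounded size. Loads of purely constant power are not covered.

The main tool is Ax's functional version of Schanuel's conjecture [12]. The way in which we count transcendence degrees against linear dimensions comes from model theory, in particular [13] and [14].

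Section II sets out the two models. Section III contains the identifiability results and their consequences for the algorithm of [1], and Section IV concludes.

## II. Formulation of the problem

### A. The regional model

Consider a connected region whose single tie-line ends, as in [1], at a dummy bus $0$. Buses without injections are removed by Kron reduction, and the others are labeled $1,\dots,n$. All lines have positive resistance and reactance, and there are no shunts. Voltages and injected currents then satisfy $V=V_0\mathbf 1+ZI$, where $Z=R+iX$ is symmetric.

For real $I$, the quantity $I^TZI$ is the sum over the lines of impedance times squared current magnitude. Hence $R$ and $X$ are positive definite. We use no other property of $Z$. Its inverse gives the topology and admittances of the reduced network.

Write $v_k=|V_k|^2$. We add to the constant demands of [1] components following the standard exponential load model [15], so that the injection at bus $k$ is

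$$s_k=r_k-d_kv_k^{\alpha}+i\big(q_k^\circ-b_kv_k^{\beta}\big),\qquad d_k,b_k>0. \tag{1}$$

The coefficients $d_k,b_k$ may be arbitrarily small.

*Assumption 1:* The exponents $\alpha,\beta\in(0,1)$ are algebraically independent over $\mathbb Q$. They are the same at all buses of all regions being compared.

We fix the set of binding generator limits, and suppose that no voltage or flow limit binds. Generation is then described as follows.

- If real generation at $k$ is adjustable, its quadratic cost is $(r_k-r_k^\circ)^2/(2\gamma_k)$ up to a constant, with $\gamma_k>0$. Otherwise $r_k=r_k^\circ$, and we put $\gamma_k=0$.
- On a set $J$ of buses, reactive generation is adjustable and, as in [1], costless. There $\operatorname{Im}s_k$ is a free variable replacing the imaginary part of (1), and we put $b_k=q_k^\circ=0$.

The *data* of the region are $(Z,J,d,b,r^\circ,q^\circ,\gamma)$. Regions are *identical* if their data agree after relabeling.

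### B. The tie-line response

Let $P+iQ$ be the power injected at bus $0$, and let $T=(P,Q,v_0)$. We apply the updates of [1] to the unrelaxed regional problem. At iteration $j$, the region obtains $T_{j+1}$ by minimizing its cost plus $\lambda_j^TT+\frac\rho2\|T-z_j\|^2$. Then

$$\lambda_{j+1}=\lambda_j+h_j(T_{j+1}+\tilde T_{j+1}),\qquad z_{j+1}=z_j+\rho h_j(T_{j+1}-z_j), \tag{2}$$

where $h_j>0$ are prescribed steps and $\tilde T_{j+1}$ is the suitably signed report of the neighbor.

Write $\lambda_j+\rho(T_{j+1}-z_j)=(\pi,\pi\kappa,\pi^V)$, with $\pi\ne0$. Regard $P$ and $Q$ as functions of $v_0$ and the adjustable injections. The first-order conditions are

$$r_k=r_k^\circ-\gamma_k\pi\frac{\partial(P+\kappa Q)}{\partial r_k},\qquad \frac{\partial(P+\kappa Q)}{\partial\operatorname{Im}s_k}=0\quad(k\in J), \tag{3}$$

together with $\pi^V=-\pi\,\partial(P+\kappa Q)/\partial v_0$. We also use (3) at $\pi=0$.

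Introduce the scaled variables

$$t=1/v_0,\quad u_k=tv_k,\quad p+iq=ts,\quad \mathcal P=tP,$$

$$\xi_k=tv_k^\alpha=t^{1-\alpha}u_k^\alpha,\qquad \eta_k=tv_k^\beta=t^{1-\beta}u_k^\beta\quad(k\notin J).$$

Put $\hat\xi_k=d_k\xi_k$ and $\hat\eta_k=b_k\eta_k$, with $\hat\eta_k=0$ on $J$. For $x=V/V_0$, the power flow equations read $x=\mathbf 1+Z((p-iq)/\bar x)$, with entrywise division, and $\mathcal P=-\operatorname{Re}\sum_k(p_k+iq_k)/x_k$. Near $x=\mathbf 1$ they give

$$u=\mathbf 1+2(Rp+Xq)+O_2,\qquad \mathcal P=-\mathbf 1^Tp+p^TRp+q^TRq+O_3, \tag{4}$$

where $O_m$ denotes terms of degree at least $m$. The derivatives in (3) include the reaction of the loads, namely $\delta\xi_k=\alpha\xi_k\delta u_k/u_k$ and $\delta\eta_k=\beta\eta_k\delta u_k/u_k$. Thus

$$\frac{\partial P}{\partial r_k}=-1+2(Rp+\alpha R\hat\xi)_k+O_2,\qquad \frac{\partial P}{\partial\operatorname{Im}s_k}=2(Rq+\alpha X\hat\xi)_k+O_2. \tag{5}$$

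Since $R_{JJ}$ is invertible, the implicit function theorem gives a unique solution of the power flow equations and (3) near $x=\mathbf 1$, for bounded $\pi$ and small $t,\kappa$. It is analytic in $(\pi,\kappa,t,t^{1-\alpha},t^{1-\beta})$.

We call an input $\zeta=(\pi,\kappa,t)$ *normal* if this solution continues along $(\pi,\theta\kappa,\theta t)$, $0<\theta\le1$, with nonsingular Jacobians for both the power flow equations and the full system. The continued solution is the *high-voltage branch*. Normal inputs form an open set, and the analytic function $P(\zeta)$ on this set is the *response*.

Two regions *have the same response* if their responses agree on some nonempty open set. By analytic continuation they then agree for all small $t,\kappa,\pi$.

The solutions with $\pi=\kappa=0$ and small $t>0$ form the *zero-price curve*. Distinct buses $k,l$ are *twins* if $v_k\equiv v_l$ along this curve.

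### C. Semilinear resistive networks

Our second model is a connected graph on $\{0,\dots,n\}$, with conductances $g_{kl}>0$ on its edges and load coefficients $c_k>0$. Unloaded nodes are again removed by Kron reduction. The real voltages satisfy

$$\sum_lg_{kl}(x_k-x_l)+c_kf(x_k)=0\quad(1\le k\le n),\qquad x_0=V. \tag{6}$$

*Assumption 2:* The function $f$ is analytic on $\mathbb R$ and is a rational function of $e^x$, with $f(0)=0$ and $f'>0$.

Equation (6) describes the minimizer of a strongly convex function, so its solution is unique and analytic in $V$. Each $x_k$ vanishes at $V=0$ and, by the maximum principle, is strictly increasing in $V$. The *characteristic* of the network is the current $I(V)=\sum_kc_kf(x_k)$ entering at node $0$.

A partition of $\{1,\dots,n\}$ is *equitable* if $c_k^{-1}\sum_{l\in D}g_{kl}$ is constant over $k\in C$, for each class $C$ and each $D$ that is another class or $\{0\}$. Merging each class into one node, and adding conductances and load coefficients, gives a quotient network. Its solution lifts to a solution of (6), so it has the same characteristic.

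## III. Identifiability analysis

We work with analytic functions on a real interval, inside an algebraic closure of their field of fractions. Transcendence degrees, denoted by $\operatorname{td}$, and derivations are taken over $\mathbb C$. For a finite-dimensional $\mathbb Q$-vector space $W$ of such functions, let $F_W$ be the algebraic closure of $\mathbb C(y,e^y:y\in W)$. Ax's theorem [12, Theorem 3] states that if $W\neq0$ contains no nonzero constant, then

$$\operatorname{td}F_W\ge\dim W+1. \tag{7}$$

Both of our models will attain equality in (7). The following comparison principle exploits this.

*Theorem 1:* Let $W$ and $W'$ be nonzero spaces attaining equality in (7), such that $W+W'$ contains no nonzero constant. Let $a,I\in F_W\cap F_{W'}$ be analytic, with $a$ nonconstant. Suppose that for every linear map $\psi:W\to\mathbb Q$ there is a derivation $\partial_\psi$ of $F_W$ with

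$$\partial_\psi a=0,\qquad e^{-y}\partial_\psi e^y-\partial_\psi y=\psi(y)\quad(y\in W). \tag{8}$$

Suppose also that $\partial_\psi I\ne0$ whenever $\psi$ is nonzero and vanishes on $W\cap W'$. Then $W\subseteq W'$.

*Proof:* Put $H=W\cap W'$, $h=\dim H$ and $K=\mathbb C(a,I,y,e^y:y\in H)$. Since $K\subseteq F_W\cap F_{W'}$, inequality (7) gives

$$\dim(W+W')+1\le\operatorname{td}F_{W+W'}\le\operatorname{td}F_W+\operatorname{td}F_{W'}-\operatorname{td}K.$$

Hence $\operatorname{td}K\le h+1$.

Suppose that $H\ne W$. Extend a basis $y_1,\dots,y_h$ of $H$ to a basis of $W$, with dual basis $\psi_1,\psi_2,\dots$. Consider the restrictions to $K$ of the ordinary derivative and of $\partial_{\psi_1},\dots,\partial_{\psi_{h+1}}$, and suppose that a linear combination $\partial$ of these vanishes.

Evaluating $\partial a$ shows that the coefficient of the ordinary derivative is zero. Evaluating $e^{-y_l}\partial e^{y_l}-\partial y_l$ removes the coefficient of $\partial_{\psi_l}$ for $l\le h$. Evaluating $\partial I$ removes the last coefficient. Thus $K$ has $h+2$ linearly independent derivations into the ambient field, contradicting $\operatorname{td}K\le h+1$. ■

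We shall also use an elementary *identity principle*. Let $G$ be an analytic algebraic function on a connected open set. If $G$ vanishes along a curve with algebraically independent coordinates, then $G\equiv0$. Otherwise $G$ would satisfy a polynomial equation whose constant coefficient is a nonzero polynomial in the coordinates, and that polynomial would vanish along the curve.

### A. Semilinear resistive networks

*Theorem 2:* Under Assumption 2, the partition of the nodes by equality of the functions $x_k(V)$ is the coarsest equitable partition. Two networks with the same law $f$ have the same characteristic on an open interval if and only if their quotients by these partitions are isomorphic, with node $0$, the conductances and the load coefficients preserved.

*Proof:* Let $Z$ be the inverse of the Laplacian with row and column $0$ deleted. Then

$$x=V\mathbf 1-Z\,(c_kf(x_k))_k. \tag{9}$$

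Let $W$ be the rational span of $x_1,\dots,x_n$, with basis $y_1,\dots,y_m$. Its elements vanish at $V=0$, so it contains no nonzero constant. By (9), $F_W$ is the algebraic closure of $\mathbb C(V,e^{y_1},\dots,e^{y_m})$. Hence equality holds in (7), and these $m+1$ generators are algebraically independent.

For a one-dimensional subspace $L\subseteq W$, let $E_L$ be the complex span of the functions $f(w)$, $w\in L$. We claim that the sum of $\mathbb CV$ and all the $E_L$ is direct. In a linear relation, the coefficient of $V$ is zero by algebraic independence. The identity principle turns the remainder into

$$\sum_lG_l(a_l^Ty)=0\qquad\text{for all }y\in\mathbb R^m,$$

where the rational vectors $a_l$ are pairwise nonparallel. Each $G_l$ is a combination of rational dilates of $f$, so it vanishes at zero and has an imaginary period. Differentiating once for each other term, in a direction that annihilates that term but not $a_l^Ty$, shows that $G_l$ is a polynomial. It is therefore zero, which proves the claim.

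By (9),

$$\operatorname{span}_{\mathbb C}\{V,f(x_1),\dots,f(x_n)\}=\mathbb CV+\operatorname{span}_{\mathbb C}W, \tag{10}$$

and this space has dimension at most $m+1$. The $x_k$ are nonzero and span $W$. By the claim, they lie on exactly $m$ lines, and the functions $f(x_k)$ belonging to one line are proportional.

If $x_l=\mu x_k$, then $\mu>0$ by monotonicity. Proportionality of $f(\mu\,\cdot)$ and $f$ means that multiplication by $\mu$ preserves the nontrivial discrete group of periods of $f$. Hence $\mu=1$. There are thus exactly $m$ distinct voltage functions, and by (10) they are linearly independent together with $V$.

Dividing (6) by $c_k$ and comparing coefficients now shows that their classes form an equitable partition. Every equitable partition refines this one, since the solution is constant on its classes.

It remains to compare two quotient networks with the same characteristic. In each of them the $x_k$ form a basis of $W$. Put $D=\operatorname{diag}(c_kf'(x_k))$, and identify $\psi$ with the vector $(\psi(x_k))_k$. Define a derivation on the transcendence basis $V,e^{x_1},\dots,e^{x_n}$ by

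$$\partial_\psi V=0,\qquad \partial_\psi e^{x_k}=\chi_ke^{x_k},\qquad \chi=(\mathrm{Id}+ZD)^{-1}\psi.$$

Equation (9) gives $\partial_\psi x=-ZD\chi$, so (8) holds with $a=V$. The matrix $D(\mathrm{Id}+ZD)^{-1}=(D^{-1}+Z)^{-1}$ is symmetric, and $dx/dV=(\mathrm{Id}+ZD)^{-1}\mathbf 1$. Therefore

$$\partial_\psi I=\mathbf 1^TD\chi=\frac{d}{dV}\sum_k\psi_kc_kf(x_k).$$

This is nonzero for $\psi\ne0$, because the $f(x_k)$ are linearly independent and vanish at $V=0$.

Theorem 1, applied in both directions, gives $W=W'$. By (10) and the direct sum above, each $x_l'$ is a multiple of some $x_k$, with $f(x_l')$ proportional to $f(x_k)$. As before, $x_l'=x_k$. After relabeling, equality of the characteristics gives $c=c'$, and (9) gives $Z=Z'$. The converse was shown in Section II-C. ■

### B. AC regions

Assumption 1 is in force throughout this subsection. Set $\pi=\kappa=0$, and for the moment regard $t,\xi,\eta$ as independent variables. With the load reactions written as in Section II-B, the power flow equations and (3) form an algebraic system that is nonsingular at the origin. It defines $u$, $\mathcal P$ and $\partial P/\partial r_k$ as analytic algebraic functions of $(t,\xi,\eta)$. By nonsingularity, their values on the zero-price curve are algebraic over the field generated by the functions $t,\xi_k,\eta_k$ on that curve.

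Let $M$ be $R_{JJ}^{-1}$ padded with zeros, and put $N=R^{-1}-M$. Then $MRM=M$, $NRN=N$ and $MRN=0$. The columns of $NR$ indexed by $J$ vanish. The matrix $RNR$ is a Schur complement padded with zeros, and is positive definite on the complement of $J$.

We have $p=tr^\circ-\hat\xi$. With $\tilde q=tq^\circ-\hat\eta$, equations (3) and (5) give $q=NR\tilde q-\alpha MX\hat\xi+O_2$. Substitution in (4) yields

$$u=\mathbf 1+2\big[tRr^\circ-(R+\alpha XMX)\hat\xi+XNR\tilde q\big]+O_2, \tag{11}$$

$$\mathcal P=-\mathbf 1^Tp+p^TRp+\alpha^2\hat\xi^TXMX\hat\xi+\tilde q^TRNR\tilde q+O_3. \tag{12}$$

On the zero-price curve, let $\ell_k=\log v_k$ for $0\le k\le n$. Define

$$U=\operatorname{span}_{\mathbb Q}\{\ell_0,\ \alpha\ell_k\ (k\ge1),\ \beta\ell_k\ (k\ge1,\ k\notin J)\},\qquad W=U+\operatorname{span}_{\mathbb Q}\{\ell_1,\dots,\ell_n\}.$$

Every element of $W$ is a multiple of $\log t$ plus a term tending to zero as $t\to0$. Hence neither $W$, nor a sum of two such spaces, contains a nonzero constant. We index the classes of buses with equal functions $v_k$ by $C$.

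*Theorem 3:* The space $W$ attains equality in (7). The functions

$$\ell_0,\quad \ell_C,\quad t,\quad \xi_C,\quad \eta_C\ \ (C\not\subseteq J) \tag{13}$$

form a transcendence basis of $F_W$.

*Proof:* Let $m=\dim(W/U)$, and let $c$ be the dimension of the complex span of the functions $\log u_k=\ell_k-\ell_0$. The space

$$\mathcal A=\{a\in\mathbb Q^n:a^T\log u\in U\}$$

has dimension $n-m$. Take a basis of it as the rows of a matrix $A_0$. There are rational matrices $A_1,A_2$ such that every entry of $(A_0+\alpha A_1+\beta A_2)\log u$ is a multiple of $\ell_0$. These entries tend to zero as $t\to0$, so they vanish.

By Assumption 1, the matrix $A_0+\alpha A_1+\beta A_2$ has rank $n-m$. Thus $c\le m$. Since the $v_k$ are algebraic over $\mathbb C(e^y:y\in U)$, we obtain

$$\operatorname{td}F_W\le c+1+\operatorname{td}\mathbb C(e^y:y\in U)\le m+1+\dim U=\dim W+1.$$

By (7), equality holds throughout. In particular $c=m$, and the exponentials of a basis of $U$ are algebraically independent.

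The functions $t,\xi_k,\eta_k$ are monomials, with rational exponents, in these exponentials. Let $\mathcal T$ be the set of points $(t,\xi,\eta)$ obtained when the exponentials are replaced by arbitrary positive numbers. In logarithmic coordinates, $\mathcal T$ is the subspace defined by the rational relations

$$a_0\log t+a^T\log\xi+\tilde a^T\log\eta=0$$

that hold on the curve. Letting $t\to0$ in such a relation gives $a_0+(1-\alpha)\mathbf 1^Ta+(1-\beta)\mathbf 1^T\tilde a=0$, whence $a_0=\mathbf 1^Ta=\mathbf 1^T\tilde a=0$. So $\mathcal T$ is invariant under separate scalings of $t$, of $\xi$ and of $\eta$. The part $\mathcal T_\epsilon$ on which all coordinates are below $\epsilon$ is convex in logarithmic coordinates, and the identity principle applies to it.

Let $a\in\mathcal A$. Then $\prod_ku_k^{a_k}$ equals a monomial in $(t,\xi,\eta)$ on the curve, and hence on $\mathcal T_\epsilon$ for small $\epsilon$. Scale any point of $\mathcal T_\epsilon$ towards the origin. The product tends to $1$ and the monomial is homogeneous, so both are identically $1$. Taking the part linear in $\xi$ and using (11), we find

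$$a^T(R+\alpha XMX)\hat\xi=0\quad\text{on }\mathcal T.$$

The $\xi_C$ are distinct monomials on $\mathcal T$, and so are linearly independent. Thus $a$ is orthogonal to $(R+\alpha XMX)\operatorname{diag}(d)\mathbf 1_C$ for every class $C$. These vectors are independent, because $R+\alpha XMX$ is positive definite.

It follows that $m$ is at least the number of classes. Since $c$ is at most this number and $c=m$, the functions $\ell_0,\ell_C$ are linearly independent over $\mathbb C$. Therefore

$$\ell_0,\quad\ell_C,\quad\alpha\ell_C,\quad\beta\ell_C\ \ (C\not\subseteq J) \tag{14}$$

is a basis of $W$. The list (13) has $\dim W+1$ members and $F_W$ is algebraic over it, so it is a transcendence basis. ■

By Theorem 3, any algebraic identity on the zero-price curve persists when the loads of different classes are varied independently. We show next that the response also determines the internal voltages.

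*Theorem 4:* If two regions have the same response, there is a bijection between their classes under which the functions $v_C$ agree on the zero-price curve. It preserves the property $C\subseteq J$.

*Proof:* We apply Theorem 1 with $a=t$ and $I=\mathcal P$. Write $\omega_{C,\alpha}=\xi_C$ and, for $C\not\subseteq J$, $\omega_{C,\beta}=\eta_C$. Given $\psi$, put

$$\varepsilon_{C,\sigma}=\psi(\sigma\ell_C)-\sigma\psi(\ell_C)$$

for each of these pairs $(C,\sigma)$. Define $\partial_\psi$ on (13) by

$$\partial_\psi t=0,\quad \partial_\psi\omega_{C,\sigma}=\chi_{C,\sigma}\,\omega_{C,\sigma},\quad \partial_\psi\ell_0=-\psi(\ell_0),\quad \partial_\psi\ell_C=\frac{\partial_\psi u_C}{u_C}-\psi(\ell_C),$$

where $\chi$ solves

$$\chi_{C,\sigma}-\sigma\,\frac{\partial_\psi u_C}{u_C}=\varepsilon_{C,\sigma}.$$

By the chain rule, this is a linear system for $\chi$ whose matrix is the identity at $\omega=0$. So $\chi$ is an analytic algebraic function of $(t,\omega)$, equal to $\varepsilon$ at the origin. Since $e^{\ell_C}=u_C/t$ and $e^{\sigma\ell_C}=\omega_{C,\sigma}/t$, condition (8) holds on the basis (14), and hence on $W$.

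Suppose that $\psi\neq0$ vanishes on $W\cap W'$. Then $\psi(\ell_0)=0$, and the irrationality of $\alpha$ implies $\varepsilon\ne0$. By (12), the linear part of $\partial_\psi\mathcal P$ is $\sum_C\varepsilon_{C,\alpha}d_C\xi_C$, where $d_C=\sum_{k\in C}d_k>0$. On $t=\xi=0$, the coefficient of $\eta_C^2$ in $\partial_\psi\mathcal P$ is a positive multiple of $\varepsilon_{C,\beta}$. Thus $\partial_\psi\mathcal P$ is a nonzero algebraic function, and by the identity principle it is nonzero on the curve. Theorem 1, applied in both directions, gives $W=W'$.

The numbers $1,\alpha,\beta,\alpha^2,\alpha\beta$ are linearly independent over $\mathbb Q$. It follows from (14) and Theorem 3 that

$$\{y\in W:\alpha y\in W\}=\operatorname{span}_{\mathbb Q}\{\ell_C\}.$$

For each class $D$ of the second region we therefore have $\ell_D'=\sum_C\mu_{DC}\ell_C$ with rational coefficients. Letting $t\to0$ gives $\sum_C\mu_{DC}=1$, so that $\xi_D'=\prod_C\xi_C^{\mu_{DC}}$. If $D\not\subseteq J'$, then $\beta\ell_D'\in W$. Hence $\mu_{DC}=0$ for $C\subseteq J$, and $\eta_D'=\prod_{C\not\subseteq J}\eta_C^{\mu_{DC}}$.

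By the identity principle, $\mathcal P(t,\xi,\eta)=\mathcal P'(t,\xi',\eta')$ holds whenever all these variables are small and positive. Comparing the parts that are homogeneous of degree one and do not involve $t$ gives

$$\sum_Cd_C\xi_C=\sum_Dd_D'\prod_C\xi_C^{\mu_{DC}}.$$

The monomials on the right are distinct and have positive coefficients, so they are exactly the variables $\xi_C$. This gives the bijection. Finally, $C\subseteq J$ if and only if $\beta\ell_C\notin W$. ■

Our main result for the OPF problem now follows.

*Theorem 5:* Under Assumption 1, let a region as in Section II-A have $n$ buses and no twins. Every region with the same response has at least $n$ buses. If it has exactly $n$ buses, or has no twins, then the two regions are identical.

*Proof:* By Theorem 4, the second region has $n$ classes, and hence at least $n$ buses. Under either further hypothesis its classes are single buses. After relabeling, $J=J'$ and $v_k=v_k'$ on the zero-price curve. By Theorem 3 and the identity principle, the expansions (11) and (12) of the two regions agree term by term. We recover the data from their coefficients.

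The linear part of (12) gives $d$. The $\xi$ terms of (11) and the terms of (12) quadratic in $\xi$ then give

$$R+\alpha XMX\qquad\text{and}\qquad R+\alpha^2XMX.$$

These determine $R$ and $XMX$, and $R$ and $J$ determine $M$ and $N$. The coefficient of $\eta_k^2$ in (12) is $b_k^2(RNR)_{kk}$, which gives $b$. The $t\xi$ and $t\eta$ terms then give $r^\circ$ and $q^\circ$.

The $\eta$ terms of (11) give the columns of $XNR$ outside $J$, and its other columns vanish. Hence $XN$ is determined, and so is

$$XR^{-1}X=XMX+(XN)R(XN)^T.$$

The matrix $R^{-1/2}XR^{-1/2}$ is the unique positive definite square root of $R^{-1/2}(XR^{-1}X)R^{-1/2}$. This determines $X$.

Finally, differentiating at $\pi=\kappa=0$ and using (3) gives

$$\frac{\partial P}{\partial\pi}=-\sum_k\gamma_k\Big(\frac{\partial P}{\partial r_k}\Big)^2.$$

By the identity principle, the right-hand side is the same function of $(t,\xi,\eta)$ for both regions. By (5), its part linear in $\xi$ is $-4(1-\alpha)\gamma^TR\hat\xi$, which determines $\gamma$. ■

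*Remark 1:* By (11) and Theorem 3, there are no twins if the entries of $(R+\alpha XMX)d$ are distinct. Some such condition is necessary, since two identical feeders attached to the same bus can be merged without changing the response. In the notation of [1], an adjustable generator has $\gamma_k=1/(2c_{k2})$ and $r_k^\circ=-P_{d_k}-\gamma_kc_{k1}$. What is recovered is therefore its marginal cost as a function of $r_k$. The constant demand and the linear cost coefficient enter the model only through $r_k^\circ$.

### C. Stability, rational exponents and finitely many iterations

Let $\operatorname{dist}$ denote the Euclidean distance between the data of two $n$-bus regions, minimized over relabelings, with $J$ represented by its indicator vector.

*Corollary 1:* Under Assumption 1, let $\mathcal K$ be a compact semialgebraic set of $n$-bus regions without twins. Let $B$ be a closed ball, of positive radius, of inputs that are normal for all of them. There are $L,\nu>0$ such that

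$$\operatorname{dist}(\mathcal I,\mathcal I')\le L\max_{\zeta\in B}|P(\zeta)-P'(\zeta)|^\nu\qquad\text{for all }\mathcal I,\mathcal I'\in\mathcal K.$$

*Proof:* The response is jointly analytic in the data and the input. Both the distance and $\max_B|P-P'|$ are therefore continuous subanalytic functions on $\mathcal K\times\mathcal K$. By Theorem 5, the first vanishes wherever the second does. For two such functions on a compact set, the stated bound is the Łojasiewicz inequality [16, Theorem 6.4]. ■

*Corollary 2:* For each $n_0$ there is a relatively closed set $E\subset(0,1)^2$ of measure zero such that, for $(\alpha,\beta)\in(0,1)^2\setminus E$, the conclusions of Theorem 5 hold for all pairs of regions with at most $n_0$ buses. In particular, they hold for a dense set of rational exponents.

*Proof:* Treat $t$, $t^{1-\alpha}$ and $t^{1-\beta}$ as three independent variables. At $\pi=\kappa=0$, the functions $\mathcal P$, $\partial P/\partial\pi$ and $u_k$ are convergent power series in these variables. Their coefficients are polynomials over $\mathbb Q$ in the real data, $\alpha$, $\beta$ and $1/\det R_{JJ}$. By Hilbert's basis theorem, equality of such series is decided by the coefficients up to some degree $m_0$ depending only on $n_0$.

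Consider the exponents for which some pair of regions violates Theorem 5, when equality of responses and of voltages is replaced by equality of these series. This set is semialgebraic over $\mathbb Q$. The proofs above use the response only through $\mathcal P$ and $\partial P/\partial\pi$, so the set contains no algebraically independent pair. It therefore lies in an algebraic curve.

Let $E$ consist of this curve and of the lines on which a monomial of degree at most $m_0$ is the same power of $t$ as another monomial. These lines are locally finite in $(0,1)^2$. Outside $E$, equal responses have equal coefficients up to degree $m_0$, and hence equal series. Buses that are not twins have distinct series, so the result follows. ■

We return finally to the iteration (2). A neighbor who knows $\rho$, $z_0$ and the steps can compute $T_{j+1}$ from the price increments. It therefore obtains $z_j$, the input $\zeta_j$ and the value $P(\zeta_j)$. The next argument adapts the dimension count of [17].

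*Corollary 3:* Under Assumption 1, let a region have $n$ buses and no twins. Suppose that its neighbor adds to each of its own reports an independent random vector with a density, of arbitrarily small size. Almost surely the following holds. For any $n^2+6n+1$ iterations $j\ge1$ at which the region replies on its high-voltage branch, with the given binding limits and $\pi\ne0$, every region with at most $n$ buses whose response reproduces these samples is identical to it.

*Proof:* The real exponential field is o-minimal [18]. Definable closure in it therefore gives an additive notion of rank [19]. A point of $\mathbb R^3$ has rank three over a parameter set exactly when every set definable over those parameters and containing the point has interior. Definable sets without interior have measure zero.

Almost surely, then, each $\lambda_j$ with $j\ge1$ has rank three over the true data, $\alpha$, $\beta$, $\rho$, $z_j$ and the earlier inputs. A nonsingular solution is locally definable from the data and the exponents, since it is unique in a box with rational corners. Hence $\lambda_j$ is definable from $\zeta_j$ and the parameters just listed, and $\zeta_j$ also has rank three over them.

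A competing region has at most $n^2+6n$ real parameters. Their rank over the true data and the exponents cannot drop at every one of the $n^2+6n+1$ steps at which a sampled input is adjoined. At a step where it does not drop, additivity shows that the new input has rank three over the exponents and the data of both regions. Near this input, the set on which the two responses agree is definable over those parameters. It contains the input, and so has interior. Theorem 5 now applies. ■

*Remark 2:* These results concern what the messages determine. They do not provide an efficient reconstruction method, and the constants in Corollary 1 are not explicit.

## IV. Conclusions

We have studied what one tie-line reveals about a network with transcendental load laws. For semilinear resistive networks satisfying Assumption 2, it reveals exactly the coarsest equitable quotient. For AC regions with power-law loads satisfying Assumption 1, operating on the high-voltage branch without binding voltage or flow limits, it distinguishes any two non-identical regions without twins. Such a region also has no exact equivalent in the model with fewer buses. Under these conditions, exchanging only tie-line variables does not by itself conceal a region's network or costs. Binding voltage limits, the classification of AC regions with twins, and efficient reconstruction are not addressed here.
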